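# One Adjoint Pair for All Hybrid Variations: Sharp Dimension Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the Hybrid Necessary Principle of Garavello and Piccoli, the adjoint pair depends on a chosen convex cone of variations. We ask for how many targets in $\mathbb R^m$ this dependence can be removed. Suppose that the attainable pairs of target and cost form a closed set and that the cost is bounded below. In any cube of reachable targets, those at which one nonzero adjoint pair serves all continuous maps of variations have positive length. If only maps of rank at least $k$ are considered, $1\le k\le m$, such targets have positive $k$-dimensional Hausdorff measure. These dimensions are sharp. In particular, for $m\ge2$, a single adjoint pair may fail to exist at every target of a cube outside countably many curves. This happens with smooth dynamics and a piecewise linear control restriction, and also with polynomial data.**

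*Index Terms*— **Hybrid systems, necessary conditions, control restrictions, Hausdorff dimension**

## I. INTRODUCTION

This paper concerns hybrid systems in which the controls available after a switching depend on the state at which the switching occurs. Without such restrictions, the Hybrid Maximum Principle [13] attaches to an optimal trajectory one adjoint pair, which maximizes the Hamiltonian. For the restricted case, Garavello and Piccoli [5], [6] introduced maps of variations and stated a Hybrid Necessary Principle (HNP). There one first selects a convex cone of variations and then obtains an adjoint pair for that cone. The natural improvement would be one nonzero adjoint pair for all variations. To build an optimal synthesis it would be enough to have this for most targets, so we ask how large the set of such targets must be.

We answer the question for continuous maps of variations issuing from a fixed initial state. We assume that the attainable pairs of target and cost form a closed set and that the cost is bounded below. In any cube of reachable targets, the good targets have Hausdorff dimension at least one. More generally, if the adjoint pair has to serve only those maps that move the target in at least $k$ independent directions, the dimension is at least $k$. Systems with two locations attain these bounds. Thus, under these assumptions, the improved principle holds almost everywhere for one endpoint constraint. With two or more it can fail almost everywhere in a cube.

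Earlier results on typical targets concern the normality of multipliers. The density theorem for proximal subgradients [3] gives a normal multiplier on a dense set of targets, but no bound on its dimension. Sub-Riemannian refinements are in [1], [11]. Finite dimensional semialgebraic problems are regular for almost every perturbation [4]. In infinite dimension, Kupka [8] disproved Sard's theorem by encoding binary digits in critical points. Lerario, Rizzi and Tiberio developed this idea [9], and have given a sub-Riemannian endpoint map with no regular values [10]. Our examples borrow Kupka's use of digits. They must achieve something different, since a critical point has an abnormal multiplier, whereas we exclude normal and abnormal multipliers together. Our lower bounds start from a lemma of Denjoy–Young–Saks type [12]. Theorem 1(a) resembles a projection theorem for gradients in [7].

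Section II fixes the setting, following the conference version [5]. Section III treats the family of all variations and the family of variations of full rank. Section IV proves the lower bound for every rank. Finally, Section V constructs the examples.

## II. BASIC DEFINITIONS AND HNP

A hybrid system has finitely many locations $q$. Each has a state space $\mathbb R^{d_q}$, a compact control set $U_q$, dynamics $f_q$ and a Lagrangian $L_q$ of class $C^2$, and an interval $J_q$ of permitted durations. A trajectory $\mathbf X$ consists of arcs $x_i:[t_{i-1},t_i]\to\mathbb R^{d_{q_i}}$, $i=1,\dots,\nu$, with measurable controls $u_i$, such that $\dot x_i=f_{q_i}(x_i,u_i)$ and $t_i-t_{i-1}\in J_{q_i}$. At each switching,
$$(x_i(t_i),x_{i+1}(t_i))\in\mathcal S_{q_i,q_{i+1}},\qquad u_{i+1}\in\mathcal U_{q_i,x_i(t_i),q_{i+1},x_{i+1}(t_i)}.$$
The first set is the *switching set* and the second is the *control restriction*. The cost is $C(\mathbf X)=\sum_i\int_{t_{i-1}}^{t_i}L_{q_i}(x_i,u_i)\,dt$.

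*Definition 1:* Fix an initial location and point, a final location, and a linear map $\Gamma$ from the final state space onto $\mathbb R^m$. Let $\mathcal T$ be the set of trajectories with this initial state and final location, and put $Y(\mathbf X)=\Gamma x_\nu(t_\nu)$. For a *target* $y\in\mathbb R^m$, the problem $\mathcal P_y$ is to minimize $C$ over $\mathcal T$ subject to $Y=y$. Its value is $W(y)$. We write
$$\mathcal A=\{(Y(\mathbf X),C(\mathbf X)):\mathbf X\in\mathcal T\},\qquad\mathcal R=Y(\mathcal T).$$

**Assumption (E).** The set $\mathcal A$ is closed and $C$ is bounded below on $\mathcal T$.

Under (E), the problem $\mathcal P_y$ has a solution for each $y\in\mathcal R$, and $W$ is lower semicontinuous.

*Definition 2:* Let $P$ be a convex cone in a Euclidean space. A *map of variations* at $\mathbf X$ is a family $\mathbf X^p\in\mathcal T$, defined for small $p\in P$, with $\mathbf X^0=\mathbf X$ and with the locations and switching times of $\mathbf X$, such that:

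1) the cost and both end points of each arc are differentiable at $p=0$ along $P$;
2) as $h\downarrow0$, $u_i^{hp}\to u_i$ in $L^1$, and the quotients $\big(f_{q_i}(x_i,u_i^{hp})-f_{q_i}(x_i,u_i)\big)/h$ converge weakly* as measures, as do those of $L_{q_i}$.

The derivatives of $Y$ and $C$ are linear maps of $p$, denoted by $\dot Y$ and $\dot C$. The *rank* of the map is the dimension of the span of $\dot Y(P)$. The map is *continuous* if $p\mapsto Y(\mathbf X^p)$ is continuous.

*Remark 1:* In [5, Definition 13] the parameter is $p=(\varepsilon,v)$, where $v$ lists the derivatives of the initial points of the arcs. The variations in our examples have exactly this form. Continuity is not required in that definition. Remark 3 shows that our lower bounds need it.

An *adjoint pair* consists of a number $\psi_0\ge0$ and solutions of $\dot\psi_i=-\psi_i\,\partial_xf_{q_i}+\psi_0\,\partial_xL_{q_i}$ along the arcs. Let $v_i$ and $v_i^+$ be the derivatives of $x_i^p(t_{i-1})$ and $x_i^p(t_i)$ in a direction $p$. The HNP involves further covectors $\psi_i^-$ and the conditions
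$$\sum_i\big(\psi_i^-\cdot v_i+\psi_i(t_i)\cdot v_i^+\big)\le\psi_0\,\dot Cp,\tag{1}$$
$$(-\psi_i(t_i),-\psi_{i+1}^-)\in K_i^\perp\quad\text{for }i<\nu,\tag{2}$$
$$\psi_\nu(t_\nu)=\Gamma^*\eta\quad\text{for some }\eta\in\mathbb R^m.\tag{3}$$
Here $K_i^\perp$ is the polar of a Boltyanskii approximating cone $K_i$ to the switching set. Inequality (1) is the covector inequality (11) of [5], before the derivatives are expanded by variation of constants. Conditions (2) and (3) are the switching and endpoint conditions.

The HNP concerns an optimal trajectory and a convex cone of vectors $(v_i,v_i^+,\dot Cp)$ generated by maps of variations. It asserts that (1)–(3) can be satisfied on that cone. Our proofs do not use it.

*Definition 3:* A *multiplier* is a nonzero pair $(\eta,\psi_0)\in\mathbb R^m\times[0,+\infty[$. It *serves* a map of variations if
$$\eta\cdot\dot Yp\le\psi_0\,\dot Cp\quad\text{for all }p\in P.\tag{4}$$
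For $0\le k\le m$, let $G_k$ be the set of $y\in\mathcal R$ for which one multiplier serves all continuous maps of variations of rank at least $k$, at all solutions of $\mathcal P_y$.

Thus $G_0\subset G_1\subset\dots\subset G_m$, and $G_0$ corresponds to all continuous maps of variations.

*Lemma 1:* If one multiplier serves a family of maps of variations at $\mathbf X$, then one nonzero adjoint pair satisfies (1)–(3) for the whole family. The converse holds if $\nu=2$, the switching set coincides near the switching point with $\mathbb R^{d_{q_1}}\times F$ for a subspace $F$, and $K_1=\mathbb R^{d_{q_1}}\times F$.

*Proof:* For the first claim, take all $\psi_i^-=0$, take $\psi_i(t_i)=0$ for $i<\nu$, and take $\psi_\nu(t_\nu)=\Gamma^*\eta$. Then (1) is (4).

For the converse, (2) gives $\psi_1(t_1)=0$ and $\psi_2^-\perp F$. Since $v_1=0$ and $v_2\in F$, (1) again reduces to (4). If $(\eta,\psi_0)$ were zero, the adjoint equations would give $\psi_1\equiv0$ and $\psi_2\equiv0$. ∎

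## III. SIMPLE LOWER BOUNDS

We assume (E) in this section and the next. The idea is to minimize over the fibers of a linear map and to differentiate the resulting value function.

Let $\phi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be finite at $a$. An *upper bound* at $a$ is a pair $(B,c)$, with $B\subset\mathbb R^k$ an open ball and $c\in\mathbb R$, such that for some $h_0>0$
$$\phi(a+hw)\le\phi(a)+hc\qquad(w\in B,\ 0<h\le h_0).$$

*Lemma 2:* For almost every $a$ with $\phi(a)<+\infty$, there is $\theta\in\mathbb R^k$ such that $\theta\cdot w\le c$ for every upper bound $(B,c)$ at $a$ and every $w\in B$.

*Proof:* We use the theorem of Chabrillac and Crouzeix [2]: a real function on $\mathbb R^k$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere.

Given a rational basis of $\mathbb R^k$, let $H$ be the cone of its nonnegative combinations. Let $\lambda$ be the linear functional equal to $1$ on each basis vector. For $n\ge1$, consider the set of $a$ such that $|\phi(a)|\le n$ and
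$$\phi(a+x)\le\phi(a)+n\lambda(x)\qquad(x\in H,\ |x|\le1/n).$$
Every point with an upper bound $(B,c)$ lies in one of these countably many sets. Indeed, if the basis is chosen in $B$, then $x/\lambda(x)\in B$ for all nonzero $x\in H$. At points with no upper bound there is nothing to prove. So it suffices to treat a subset $E$ of one such set, of diameter at most $1/n$.

On $E$, the function $g=\phi-n\lambda$ is bounded, and $g(a')\le g(a)$ whenever $a'-a\in H$. Hence
$$\tilde g(x)=\inf\Big(\{g(a):a\in E,\ x-a\in H\}\cup\{\sup\nolimits_Eg\}\Big)$$
is a finite extension of $g|_E$, nonincreasing in the coordinates of the basis.

Almost every $a\in E$ is a point of differentiability of $\tilde g$ and a density point of the closure of $E$. At such a point put $\theta=\nabla(\tilde g+n\lambda)(a)$. Let $(B,c)$ be any upper bound at $a$, and let $w\in B$. By density, there are $w_h\to w$ with $a+hw_h\in E$. For small $h$,
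$$hc\ge\phi(a+hw_h)-\phi(a)=h\,\theta\cdot w+o(h),$$
which proves the claim. ∎

For $z\in\mathcal A$, $D\subset\mathbb R^{m+1}$ and a linear map $\pi:\mathbb R^m\to\mathbb R^k$, define
$$\Pi_h(z,D,\pi)=\{\pi w:(w,c)\in D,\ z+h(w,c)\in\mathcal A\}.$$

*Lemma 3:* Consider a continuous map of variations at $\mathbf X$, and put $z=(Y(\mathbf X),C(\mathbf X))$ and $\Lambda=(\dot Y,\dot C)$. Let $p$ be in the relative interior of $P$, and let $D$ be a neighborhood of $\Lambda p$. Suppose that $\pi_0\dot Y$ maps the span of $P$ onto $\mathbb R^k$. Then there is $\rho>0$ such that
$$\Pi_h(z,D,\pi)\supset B(\pi_0\dot Yp,\rho)\qquad(0<h<\rho,\ \|\pi-\pi_0\|<\rho).$$

*Proof:* Let $R:\mathbb R^k\to\operatorname{span}P$ be a linear right inverse of $\pi_0\dot Y$. Choose $\varepsilon>0$ so that $p+Rx\in P$ and $\Lambda(p+Rx)\in\operatorname{int}D$ for $|x|\le2\varepsilon$. On this ball,
$$F_h(x)=\big((Y,C)(\mathbf X^{h(p+Rx)})-z\big)/h$$
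converges uniformly to $\Lambda(p+Rx)$. So $F_h$ takes values in $D$ for small $h$. Its first component $F_h^Y$ is continuous, and for small $h$ and $\pi$ near $\pi_0$,
$$|\pi F^Y_h(x)-\pi_0\dot Yp-x|\le\varepsilon.$$
By Brouwer's theorem, the image of $\pi F^Y_h$ contains $B(\pi_0\dot Yp,\varepsilon)$. ∎

Now take an open ball $\Omega\subset\mathbb R^m$, a linear map $\pi:\mathbb R^m\to\mathbb R^k$, and a $C^1$ function $b:\Omega\to[0,+\infty[$ tending to $+\infty$ at the boundary. Put
$$\phi(a)=\inf\{c+b(y):(y,c)\in\mathcal A,\ y\in\Omega,\ \pi y=a\}.\tag{5}$$
For $a\in\pi(\mathcal R\cap\Omega)$, assumption (E) shows that the infimum is attained at some point $z(a)=(y(a),W(y(a)))$. For almost every such $a$, Lemma 2 provides $\theta$, and we set
$$\eta=\pi^*\theta-\nabla b(y(a)).\tag{6}$$

*Proposition 1:* Fix such an $a$. Suppose that $D$ is compact and that $\Pi_h(z(a),D,\pi)$ contains a fixed open ball $B$ for all small $h$. Then $\eta\cdot w\le c$ for some $(w,c)\in D$.

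*Proof:* Otherwise $\eta\cdot w-c\ge3\gamma$ on $D$ for some $\gamma>0$. For $w'\in B$ and small $h$, choose $(w,c)\in D$ with $\pi w=w'$ and $z(a)+h(w,c)\in\mathcal A$. For all small $h$, uniformly in $w'$,
$$\phi(a+hw')-\phi(a)\le h\big(c+\nabla b(y(a))\cdot w+\gamma\big)\le h(\theta\cdot w'-2\gamma).$$
Let $B'$ be a small ball around the center $\bar w$ of $B$. Then $(B',\theta\cdot\bar w-\gamma)$ is an upper bound at $a$, contrary to Lemma 2. ∎

*Theorem 1:* **(All variations, and full rank).** Assume (E).

(a) For every open $\Omega\subset\mathbb R^m$ and every nonzero linear $\pi:\mathbb R^m\to\mathbb R$, almost every point of $\pi(\mathcal R\cap\Omega)$ belongs to $\pi(G_0\cap\Omega)$.

(b) Almost every point of $\mathcal R$ belongs to $G_m$.

*Proof:* By countable covering we may work in a ball $\Omega$ and use (5) and (6). Apply Lemma 3 and Proposition 1 with $D$ shrinking to $\Lambda p$. Since the relative interior of $P$ is dense in $P$, we find that $(\eta,1)$ serves every continuous map of variations at a solution of $\mathcal P_{y(a)}$ for which $\pi\dot Y$ maps $\operatorname{span}P$ onto $\mathbb R^k$. Taking $\pi$ to be the identity gives (b).

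For (a), restrict a map of variations to the ray through $p\in P$. If $\pi\dot Yp\ne0$, the preceding argument gives (4). Suppose that $\pi\dot Yp=0$ and that (4) fails, so that
$$\dot Cp+\nabla b(y(a))\cdot\dot Yp=-2\gamma<0.$$
The continuous function $a(h)=\pi Y(\mathbf X^{hp})$ satisfies $a(h)=a+o(h)$, and $\phi(a(h))\le\phi(a)-\gamma h$ for small $h>0$. Thus $a(h)-a$ does not vanish and has a constant sign, say positive.

Given $M>0$, we have $\gamma h\ge M(a(h)-a)$ for small $h$. By the intermediate value theorem, $\phi(a')\le\phi(a)-M(a'-a)$ for all $a'>a$ close to $a$. So $(]1,2[,-M)$ is an upper bound for every $M$, contrary to Lemma 2. ∎

*Remark 2:* For $1<k<m$ this argument does not reach $G_k$. A variation of rank $k$ may lose rank under $\pi$, and changing $\pi$ changes the minimizer $y(a)$. In the next section we change the projection infinitely many times.

## IV. THE LOWER BOUND FOR EVERY RANK

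Fix $1\le k\le m$. We denote by $\mathcal H^k$ the $k$-dimensional Hausdorff outer measure.

*Definition 4:* **(Pattern).** A pattern consists of closed balls $D_1,\dots,D_N\subset\mathbb R^{m+1}$, open balls $B_1,\dots,B_N\subset\mathbb R^k$, an open ball $O$ of linear maps $\mathbb R^m\to\mathbb R^k$, and a number $h_0>0$, all with rational data. We require that for each multiplier $(\eta,\psi_0)$ there is $j$ with $\eta\cdot w>\psi_0c$ for all $(w,c)\in D_j$. The corresponding *pattern set* $Z$ consists of the points $z\in\mathcal A$ such that
$$\Pi_h(z,D_j,\pi)\supset B_j\qquad(1\le j\le N,\ \pi\in O,\ 0<h\le h_0).$$

There are countably many pattern sets. Each is closed, because $\mathcal A$ is closed and the $D_j$ are compact.

*Lemma 4:* If $y\in\mathcal R\setminus G_k$, then $(y,W(y))$ belongs to a pattern set.

*Proof:* Each unit multiplier violates (4) for some continuous map of variations of rank at least $k$ at a solution of $\mathcal P_y$. We may take the violating $p$ in the relative interior of $P$. For all nearby multipliers, the strict inequality persists on a rational closed ball containing $\Lambda p$ in its interior.

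The unit multipliers form a compact set, so finitely many such maps and balls $D_j$ suffice. For each of these maps, surjectivity of $\pi_0\dot Y$ on $\operatorname{span}P$ is an open and dense condition on $\pi_0$. Choose one $\pi_0$ for all of them. Lemma 3 then provides $B_j$, $O$ and $h_0$. ∎

*Lemma 5:* Let $y\in\mathcal R\setminus G_k$ and let $Z$ be any pattern set. There are a linear map $\pi:\mathbb R^m\to\mathbb R^k$ and $\kappa>0$ with the following property. For every small $r>0$ there are a set $A_r\subset\mathbb R^k$ of Lebesgue measure $\kappa r^k$ and points $y(a)\in\mathcal R\cap B(y,r)$, $a\in A_r$, such that
$$\pi y(a)=a,\qquad W(y(a))\le W(y)+2r,\qquad(y(a),W(y(a)))\notin Z.$$

*Proof:* Since $y\notin G_k$, some solution of $\mathcal P_y$ has a continuous map of variations of rank at least $k$. Choose $\pi$ in the ball $O$ of the pattern so that $\pi\dot Y$ is onto on $\operatorname{span}P$.

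Apply Lemma 3 with $D$ a large ball, of radius $M$, centered at the origin. It gives a ball $B$ such that, for small $h$, every $a\in\pi y+hB$ equals $\pi y'$ for some $(y',c')\in\mathcal A$ within distance $Mh$ of $(y,W(y))$. Put $h=r/(2M)$, and use (5) with
$$\Omega=B(y,r),\qquad b(y')=\frac{r^3}{r^2-|y'-y|^2}.$$
For $a\in\pi y+hB$ we obtain
$$W(y(a))\le\phi(a)\le W(y)+\tfrac r2+\tfrac{4r}3\le W(y)+2r.$$

For almost every such $a$, the multiplier $(\eta,1)$ of (6) is defined, and $\eta\cdot w>c$ on one of the balls $D_j$. Proposition 1 then shows that $z(a)\notin Z$. Let $A_r$ be the set of these $a$. ∎

*Theorem 2:* **(Dimension bound).** Assume (E) and let $1\le k\le m$. If $\Omega\subset\mathbb R^m$ is open and $\mathcal H^k(\mathcal R\cap\Omega)>0$, then $\mathcal H^k(G_k\cap\Omega)>0$.

*Proof:* Suppose that $\mathcal H^k(G_k\cap\Omega)=0$. Then there is $y_0\in(\mathcal R\cap\Omega)\setminus G_k$. Only these two facts are used below, so we may shrink $\Omega$ and assume $\Omega\subset B(y_0,1)$. We shall cover $G_k\cap\Omega$ by balls and construct a point of $G_k\cap\Omega$ outside all of them.

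*Step 1: the cover.* For $j\ge1$, cover the part of $G_k\cap\Omega$ in the annulus $2^{-j}\le|y-y_0|<2^{1-j}$ by open balls centered in that annulus. Choose them so that the $k$-th powers of their radii sum to at most $4^{-jk}$. List all these balls as $B(x_i,\rho_i)$. Let $\mu$ be the finite measure with mass $\rho_i^k$ at each $x_i$.

For $\lambda>1$, call a point $y\in\mathcal R\cap\Omega$ *$\lambda$-free* if
$$|y-x_i|\ge\lambda\rho_i\ \text{ for all }i,\qquad\mu(B(y,r))=o(r^k)\ \text{ as }r\downarrow0.$$
Free points are not covered, so they are not in $G_k$. The point $y_0$ is $2$-free, since $\rho_i\le4^{-j}$ in the $j$-th annulus and $\mu(B(y_0,r))=O(r^{2k})$.

*Step 2: leaving one pattern set.* Let $y$ be $\lambda$-free, let $1<\lambda'<\lambda$, and let $Z$ be a pattern set. We claim that there are $\lambda'$-free points $y'$ with $(y',W(y'))$ outside $Z$ and arbitrarily close to $(y,W(y))$.

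Apply Lemma 5. If $B(x_i,\lambda'\rho_i)$ meets $B(y,r)$, then
$$|y-x_i|<r+\frac{\lambda'}{\lambda}|y-x_i|,\qquad\text{so}\qquad|y-x_i|<\frac{\lambda r}{\lambda-\lambda'}.$$
The sum of $\rho_i^k$ over these balls is therefore $o(r^k)$, and so is the total measure of their images under $\pi$. For small $r$, a subset of $A_r$ of positive measure avoids these images. For $a$ in this subset, $|y(a)-x_i|\ge\lambda'\rho_i$ for all $i$.

The image measure $\pi_\#\mu$ is finite and purely atomic. Its derivative with respect to Lebesgue measure thus vanishes almost everywhere. For almost every $a\in A_r$,
$$\mu(B(y(a),t))\le\pi_\#\mu(B(a,\|\pi\|t))=o(t^k).$$
Hence some $y(a)$ is $\lambda'$-free. As $r\downarrow0$, the points $(y(a),W(y(a)))$ tend to $(y,W(y))$, by Lemma 5 and the lower semicontinuity of $W$. This proves the claim.

*Step 3: leaving all pattern sets.* List the pattern sets as $Z_1,Z_2,\dots$. The sets
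$$N_n=\{(y,c)\in\mathcal A:c\ge W(y)+1/n\}$$
are closed and do not meet the graph of $W$. Start with a closed ball $E_0\subset\Omega\times\mathbb R$ centered at $(y_0,W(y_0))$. By Step 2 we can choose inductively closed balls $E_n\subset E_{n-1}$, of positive radius at most $2^{-n}$, such that:

- the center of $E_n$ is $(y_n,W(y_n))$, where $y_n$ is $(1+2^{-n})$-free;
- $E_n$ is disjoint from $Z_n\cup N_n$.

The centers converge to a point $(y,c)\in\mathcal A$ with $y\in\Omega$. It lies in no $N_n$, so $c=W(y)$. It lies in no $Z_n$, so $y\in G_k$ by Lemma 4. But $|y-x_i|\ge\rho_i$ for all $i$, which contradicts the choice of the cover. ∎

## V. SHARPNESS

Let $n\ge2$ and $Q_n=[-1,1]^n$. Let $w_1,\dots,w_n$ be the standard basis of $\mathbb R^n$ and put $w_0=-(w_1+\dots+w_n)$. A *digit sequence* is a sequence $\sigma=(\sigma_j)_{j\ge1}$ in $\{-1,1\}^n$. The sums $\sum_j2^{-j}\sigma_j$ fill $Q_n$.

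We construct two systems that spend unit time in location 1, switch once, and spend unit time in location 2. In both, every target of $Q_n$ can be written digit by digit at zero cost. A parameter $\delta>0$ lowers the cost but leaves only finitely many digits active. Both systems have the following property.

**Property (P).** Assumption (E) holds and $Q_n\subset\mathcal R\subset\mathbb R^n$. There is a countable union $S$ of $C^1$ images of compact intervals such that, for every $y\in Q_n\setminus S$ and every solution $\mathbf X$ of $\mathcal P_y$:

1) near the switching point of $\mathbf X$, the switching set is $\mathbb R^{d_1}\times\{0\}$;
2) for each $l=0,\dots,n$ there is a continuous map of variations $\mathbf X^\varepsilon$, $\varepsilon\ge0$, with $Y=y+\varepsilon w_l+o(\varepsilon)$ and $C=W(y)-\varepsilon$.

*Proposition 2:* Property (P) holds for a system with $C^\infty$ dynamics and Lagrangians, whose restriction holds some control components equal to continuous piecewise linear functions of the switching state.

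*Proof:* In location 1, the state $\xi=(\xi_0,\dots,\xi_n)$ starts at $0$ and satisfies $\dot\xi=u\in[-1,1]^{n+1}$, with $L_1=0$. The switching set is $[-1,1]^{n+1}\times\{0\}$. Put
$$g_l(\xi)=\max\Big\{0,\ \xi_l-\sum_{l'\ne l}|\xi_{l'}|\Big\}.$$
At most one of these numbers is nonzero.

Location 2 has state $(s,x,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, and $\Gamma$ selects $y$. Its control is $(u',\delta,w,c)\in Q_n\times[0,1]\times Q_n\times[-2,n+1]$. After a switching from $\xi$, the component $u'$ is free, while
$$\delta=\sum_lg_l(\xi),\qquad w=\sum_lg_l(\xi)w_l,\qquad c=|\xi|_1-2\delta.\tag{7}$$
Thus $w=\delta w_l$ for some $l$, and $c\ge-2\delta$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $]-1,1[$. Choose a smooth function $\operatorname{sg}$ equal to the sign function outside $]-1,1[$. Set
$$s_j=\frac j{j+1},\qquad\ell_j=\frac1{100j^2},\qquad\varepsilon_j=e^{-\sqrt j},\qquad\beta_j(s)=\frac{\chi((s-s_j)/\ell_j)}{\ell_j\int\chi}.$$
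The dynamics and Lagrangian are $\dot s=1$, $\dot x=u'$ and
$$\dot y^i=w^i+\sum_j2^{-j}\chi\Big(\frac\delta{\varepsilon_j}\Big)\beta_j(s)\operatorname{sg}\Big(\frac{x^i}{\ell_j}\Big),$$
$$L_2=c+\sum_{i,j}\frac{\varepsilon_j}{\ell_j}\,\chi\Big(\frac{s-s_j}{4\ell_j}\Big)\chi\Big(\frac{x^i}{4\ell_j}\Big).$$
Derivatives of order $d$ of the $j$-th terms are $O(2^{-j}\varepsilon_j^{-d}\ell_j^{-d-1})$ and $O(\varepsilon_j\ell_j^{-d-1})$ respectively. Both bounds are summable, so the data are $C^\infty$. We call the integral of $L_2-c$ the *penalty*.

The pair $(Y,C)$ depends continuously on $(\xi(1),x(\cdot))$, which ranges over a compact set by the Arzelà–Ascoli theorem. Hence (E) holds.

Define the smooth curves
$$\gamma_{\sigma,l}(\delta)=\delta w_l+\sum_j2^{-j}\chi(\delta/\varepsilon_j)\,\sigma_j,\qquad0\le\delta\le1.$$
They satisfy $\gamma_{\sigma,l}(0)=\sum_j2^{-j}\sigma_j$ and $\gamma'_{\sigma,l}(0)=w_l$. On $[\varepsilon_J,1]$ only the digits with $j<J$ matter. Therefore $S=\bigcup_{\sigma,l}\gamma_{\sigma,l}(]0,1])$ is a countable union of smooth images of compact intervals.

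We have $s_1\ge8\ell_1$ and $s_{j+1}-s_j\ge16\ell_j$. So for any $\sigma$ we can steer $x$ so that $x=4\ell_j\sigma_j$ whenever $|s-s_j|\le4\ell_j$. The penalty is then zero. Taking $\xi(1)=0$, we reach every point of $Q_n$ at zero cost.

Now consider any trajectory with $C\le0$, and an index $j$ with $\delta<\varepsilon_j$. Suppose that $|x^i|<\ell_j$ at some time with $|s-s_j|\le\ell_j$. Then $|x^i|\le2\ell_j$ and $|s-s_j|\le2\ell_j$ on an interval of length $2\ell_j$. The penalty is thus at least $2\varepsilon_j>2\delta$, which gives $C>0$, a contradiction. So each $\operatorname{sg}(x^i/\ell_j)$ is constant and equal to $\pm1$ on the support of $\beta_j$. Indices with $\delta\ge\varepsilon_j$ do not contribute to $Y$. Hence $Y=\gamma_{\sigma,l}(\delta)$ for some $\sigma$ and $l$.

For $y\in Q_n\setminus S$, every solution therefore has $\delta=0$. Its cost is $|\xi(1)|_1$ plus the penalty, so both vanish and $W(y)=0$. This gives item 1 of (P).

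Replace the control in location 1 by $(1-\varepsilon)u+\varepsilon e_l$, where $e_l$ is the $l$-th coordinate vector of $\mathbb R^{n+1}$, and keep $u'$. Then $\xi(1)=\varepsilon e_l$, and (7) gives $(\delta,w,c)=\varepsilon(1,w_l,-1)$. Thus $Y=\gamma_{\sigma,l}(\varepsilon)$ and $C=-\varepsilon$. The controls are affine in $\varepsilon$, so the quotients in Definition 2 converge uniformly. This proves item 2. ∎

*Remark 3:* In (7), replace each $g_l(\xi)$ by any nearest point of $\{0\}\cup\{1/j:j\ge1\}$. Assumption (E) still holds, and the same proof applies with the countable set of points $\gamma_{\sigma,l}(1/j)$ in place of $S$. The variations now have $\delta=\varepsilon+O(\varepsilon^2)$, so they keep their derivatives but are discontinuous. Since the $w_l$ span $\mathbb R^n$ and sum to zero, no multiplier serves them all. Without continuity, the good targets in $Q_n$ can therefore be countable.

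*Proposition 3:* Property (P) holds for a system with polynomial dynamics and Lagrangians, whose restriction is given pointwise in time by polynomial equations and inequalities.

*Proof:* Put $\omega=5\pi/\log2$, $\alpha=2+\mathrm i\omega$, and
$$g(s)=(\operatorname{Im}s^\alpha)^2=s^4\sin^2(\omega\log s),\qquad I=\int_0^1g.$$
The zeros of $g$ in $]0,1]$ are $r_j=2^{-j/5}$, $j\ge0$. Since $g(2^{-1/5}s)=2^{-4/5}g(s)$, the integral of $g$ over $[r_j,r_{j-1}]$ is $2^{-j}I$.

Location 1 has states $\tau,\xi,e\in\mathbb R$, $\zeta\in\mathbb C$ and $x,\bar y\in\mathbb R^n$. Initially $\zeta=1$ and the others vanish. The controls are $a\in[0,\frac12]$, $u\in\mathbb C$ and $u'\in\mathbb R^n$, the real coordinates of the last two being bounded by $100$. We take $L_1=0$ and
$$\dot\tau=1,\quad\dot\xi=a,\quad\dot\zeta=u,\quad\dot x=u',\quad\dot{\bar y}=(1-a^2)x/I,$$
$$\begin{aligned}\dot e={}&(\xi-a\tau)^2+\big|(1-(1-a^2)\tau)u+(1-a^2)\alpha\zeta\big|^2\\&+\sum_i\prod_\pm\big((x^i)^2-(1\pm a)^2(\operatorname{Im}\zeta)^4\big)^2.\end{aligned}$$

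Location 2 has state $y\in\mathbb R^n$, starting at $0$, with $\dot y=w$, $L_2=c$ and $\Gamma$ the identity. Its controls satisfy $|w|_\infty\le200/I$ and $|c|\le1$. In terms of the state at the switching, the restriction is
$$w(t)=\bar y,\qquad e\,(1-c(t))=0,\qquad(1-c(t))(c(t)+\xi)\ge0.$$
Switching is permitted whenever $|\bar y|_\infty\le200/I$. Since $|\bar y|_\infty\le100/I$ along every trajectory, item 1 of (P) holds. If $e(1)\ne0$, the cost is $1$.

Suppose that $e(1)=0$, so that the three terms of $\dot e$ vanish almost everywhere.

- The first term gives $\xi=t\dot\xi$. Hence $a$ is a constant $\delta$, and $\xi(1)=\delta$.
- The second gives $\zeta=s^\alpha$, where $s=1-(1-\delta^2)t$ decreases from $1$ to $\delta^2$.
- The third shows that, between consecutive zeros of $g$, the continuous function $x^i/g(s)$ takes values in $\{\pm1\pm\delta\}$.

So there are digit sequences $\sigma,\sigma'$ with
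$$x=(\sigma_j+\delta\sigma_j')\,g(s)\qquad\text{when }r_j\le s\le r_{j-1}.\tag{8}$$
Conversely, every triple $(\delta,\sigma,\sigma')$ gives an admissible arc with $e(1)=0$, because $|\dot\zeta|\le|\alpha|<23$ and $|\dot x^i|\le3|\alpha|$. The possible costs fill $[-\delta,1]$, and the target is
$$\gamma_{\sigma,\sigma'}(\delta)=\sum_jb_j(\delta)(\sigma_j+\delta\sigma'_j),\qquad b_j(\delta)=\frac1I\int_{[r_j,r_{j-1}]\cap[\delta^2,1]}g.$$
The $b_j$ are of class $C^1$ and satisfy $0\le b_j\le2^{-j}$. They vanish when $\delta^2\ge r_{j-1}$, and
$$\sum_j|b_j(\delta)-2^{-j}|=O(\delta^{10}).\tag{9}$$

The trajectories with $e(1)=0$ contribute a compact subset of $\mathcal A$, since $(\delta,\sigma,\sigma')$ ranges over a compact set. The others have cost $1$, and this cost is available after every first arc. The set of all values $\bar y(1)$ is compact, since $1-a^2$ ranges over a weakly* compact set and $x$ over a uniformly compact one. Hence (E) holds.

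Let $S$ be the union of the sets $\gamma_{\sigma,\sigma'}(]0,\frac12])$. Away from $\delta=0$ only finitely many digits matter, so $S$ has the required form. Every point of $Q_n$ is reached at zero cost with $\delta=0$. For $y\in Q_n\setminus S$, every solution therefore has $e(1)=0$, $\delta=0$ and $c\equiv0$, with some digit sequence $\sigma$.

Given $\bar w\in Q_n$, choose $\sigma'$ with $\sum_j2^{-j}\sigma'_j=\bar w$. Take $\delta=\varepsilon$ in (8), and $c\equiv-\varepsilon$. Then $Y$ is continuous in $\varepsilon$, and by (9),
$$Y=y+\varepsilon\bar w+O(\varepsilon^{10}),\qquad C=-\varepsilon.$$
The function $s^\alpha$ has a Lipschitz derivative on $[0,1]$. So do the functions equal to $\sigma_jg$ or $\sigma'_jg$ on $[r_j,r_{j-1}]$, because $g$ and $g'$ vanish at each $r_j$. Since $s=1-t+\varepsilon^2t$, all controls are affine in $\varepsilon$ up to a uniform error $O(\varepsilon^2)$. Thus Definition 2 is satisfied. Taking $\bar w=w_l$ proves item 2. ∎

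*Theorem 3:* **(Sharpness).** Let $1\le k<m$. In each of the two classes described in Propositions 2 and 3, there is a two-location system satisfying (E), with $Q_m\subset\mathcal R$, that has the following property.

There is a countable union $S_k$ of $C^1$ images of compact $k$-dimensional cubes such that, for every $y\in Q_m\setminus S_k$ and every solution of $\mathcal P_y$, no nonzero adjoint pair satisfies (1)–(3) for all continuous maps of variations of rank $k$. Here $K_1$ is the tangent space to the switching set.

Consequently $G_k\cap Q_m$ has positive and $\sigma$-finite $\mathcal H^k$ measure. For $k=1$, the same holds for $G_0\cap Q_m$.

*Proof:* Take either system with $n=m-k+1$. Add to location 2 a constant state $y''\in\mathbb R^{k-1}$, chosen freely in $[-2,2]^{k-1}$ at the switching, and include it in the target. Assumption (E) is preserved. Put $S_k=S\times[-1,1]^{k-1}$.

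Combine each variation in (P) with translations of $y''$. This gives $n+1$ continuous maps of variations of rank $k$, with parameter cone $[0,+\infty[\,\times\mathbb R^{k-1}$. If $((\eta,\eta''),\psi_0)$ satisfies (4) for all of them, then $\eta''=0$ and
$$\eta\cdot w_l\le-\psi_0\qquad(l=0,\dots,n).$$
Summing over $l$ gives $\psi_0=0$. Every $\eta\cdot w_l$ then vanishes, so $\eta=0$. Thus no multiplier serves these maps, and Lemma 1 gives the first assertion.

In particular, $G_0\cap Q_m\subset G_k\cap Q_m\subset S_k$. The lower bounds follow from Theorem 2 and, for $G_0$, from Theorem 1(a). ∎

*Remark 4:* In Proposition 3, the vector $(v_i,v_i^+,\dot C)$ depends affinely on $\bar w\in Q_n$. Its only entries that can be nonzero are $1$ for $\xi$, $\bar w$ for $\bar y$ and for the final $y$, and $-1$ for the cost. The rays through these vectors therefore form one convex cone, of the kind considered in the HNP. For every $y\in Q_n\setminus S$, with $K_1$ as above, only the zero adjoint pair satisfies (1)–(3) on this cone. Theorem 1 of [5], as printed, does not assert that its adjoint pair is nonzero. That assertion cannot be added, even for polynomial data and almost every target.
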